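# Secant Injectivity in Generalized Finite Rate of Innovation: An Exact Sample Count and a Separation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of generalized Cadzow projected gradient descent (GCPGD) requires a measurement matrix of full column rank. With fewer measurements, its smallest singular value must be replaced by a secant-restricted constant, for which a lower bound has been conjectured. We determine how far such bounds can go for periodic streams of $K$ Diracs with $N=2M+1>2K$ Fourier coefficients.

For irregular time samples of the ideally low-pass filtered stream, the least number of samples that can determine every stream is exactly $\min\{4K,\lceil (N+4K)/3\rceil\}$.

For Fourier coefficients drawn independently and uniformly, and streams of separation at least $\Delta$, a secant constant of optimal order takes $\min\{N,K+(1-M\Delta)_+K^2\}$ samples, up to powers of $\log N$. The conjectured near-linear sample count therefore holds for $\Delta\ge1/M$ and fails at every smaller fixed multiple of $1/M$. The failure occurs at an explicit stream, where it also limits the local rate of GCPGD.

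## I. Introduction

A periodic stream of $K$ Diracs is determined by $2K+1$ samples when the bandwidth of the sampling kernel matches its rate of innovation [1]. The generalized finite-rate-of-innovation (GenFRI) framework [2] removes this link between bandwidth and sample count. The unknown is the vector $x\in\mathbb C^N$, $N=2M+1$, with entries

$$x_m=\sum_{k=1}^K a_ke^{-j2\pi mt_k},\qquad |m|\le M,\tag{1}$$

and the data are $y=Gx+\epsilon\in\mathbb C^L$ for a known matrix $G$.

Simeoni *et al.* [3] solve this problem by alternating gradient steps with Cadzow denoising. Besson [4] recently gave a preconditioned version, GCPGD, with a quantitative local convergence theory. Its rate and error floor depend on an injectivity constant of $G$ that is zero whenever $L<N$. For this compressive regime, Section III of [4] proposes a secant-restricted constant and conjectures a high-probability lower bound under randomized Fourier sampling. The supporting evidence is that $K\operatorname{polylog}N$ random coefficients determine a fixed stream with random signs and separation about $2/M$ [5].

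Existing results do not locate the limits of this proposal. For time samples, parameter counting gives the necessary condition $L\ge2K$ [6], and nonuniform sinc sampling is studied in [7]. For random coefficients, the recent near-linear guarantees of [8] depend on the condition number of the signal's Hankel matrix. Without any separation, endpoint inequalities for exponential sums involve $K^2$ [9]; see [10], [11] for leverage-score and extrapolation bounds. The resolution threshold of [12] concerns recovering the Dirac parameters from all $N$ coefficients. Our target is the vector $x$, so any instability is caused by subsampling.

We treat both the time-sampling operator used in the experiments of [4] and the coefficient-sampling operator behind its conjecture. There are three contributions.

- We find the exact number of time samples needed to determine all streams, for every $1\le K\le M$. It grows with slope $1/3$ in the bandwidth and saturates at $4K$, twice the number of parameters.
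- For uniformly random coefficients, we find the sample complexity of a secant bound of optimal order, up to logarithmic factors, at every separation. The transition from linear to quadratic growth starts at $\Delta=1/M$, which is where the conditioning bound of [4, Lemma 4] ceases to apply.
- For $\Delta<1/M$ and $L$ below a small multiple of $N$, we give an explicit stream at which, with high probability, the local contraction factor of GCPGD is at least $1-CL^2e^{-c(1-M\Delta)K^2/L}$.

Several tools have precedents. The rational form of sinc samples goes back to [1]. Our example adapts the endpoint effect of Coppersmith and Rivlin [13] and, as in [14], places polynomial roots at the samples nearest an endpoint. Totik [15] describes a related linear-to-quadratic dichotomy for polynomials with excess zeros on an arc. Our upper bound uses exponential damping in the spirit of [9] and the concentration theorem of [16].

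Section II treats time samples and Section III treats random coefficients. Section IV draws the consequences for GCPGD, and Section V concludes. All proofs are in the supplementary material.

## II. On Secant Injectivity of Irregular Time Sampling

### A. Preliminaries

Throughout, $1\le K\le M$, and $c,C$ denote positive absolute constants whose values may change between occurrences. We have not optimized them.

We use the square Toeplitz lift, that is, $P=M$ in [4]. Its Frobenius norm is

$$\|u\|_\Gamma^2=\sum_{|m|\le M}\Gamma_m|u_m|^2,\qquad \Gamma_m=M+1-|m|.$$

For $0\le\Delta\le1/K$, let $\mathcal M_\Delta$ be the set of vectors (1) with nonzero complex amplitudes and distinct locations at wrap-around distance at least $\Delta$. The tangent space of $\mathcal M_0$ at $x$ is

$$T_x=\Big\{u:\ u_m=\sum_k(b_k-j2\pi m\,a_ks_k)e^{-j2\pi mt_k},\ b_k\in\mathbb C,\ s_k\in\mathbb R\Big\}.\tag{2}$$

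**Definition 1 (Secant and Tangent Constants).** A *secant* is an element of $\mathcal M_\Delta-\mathcal M_\Delta$. We set

$$\mu_S(\Delta)=\inf_{0\ne u\in\mathcal M_\Delta-\mathcal M_\Delta}\frac{\|Gu\|_2}{\|u\|_\Gamma},\qquad \mu_T(x)=\inf_{0\ne u\in T_x}\frac{\|Gu\|_2}{\|u\|_\Gamma}.$$

We take differences within the model set because differences within any open neighborhood meet $\ker G$ nontrivially when $L<N$.

Every vector in (2) is a limit, as $h\to0$, of differences between a stream located at the $t_k+h$ and one located at the $t_k$. Hence $\mu_S(\Delta)\le\mu_T(x)$ for $x\in\mathcal M_\Delta$.

**Remark 1 (Operational Meaning).** Suppose that $x\in\mathcal M_\Delta$ and $\|\epsilon\|_2\le\varepsilon$. Any model point with residual at most $\varepsilon$ has $\Gamma$-norm error at most $2\varepsilon/\mu_S(\Delta)$. Conversely, scale two model points so that their measurements are $2\varepsilon$ apart, and take the midpoint as data. This shows that every estimator has worst-case error at least $\varepsilon/\mu_S(\Delta)$. Upper bounds on $\mu_S$ thus constrain all algorithms.

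### B. The Exact Number of Samples

Given locations $\theta_1,\dots,\theta_L\in[0,1)$, the irregular time-sampling operator is $G_{l,m}=e^{j2\pi m\theta_l}$. It gives

$$(Gx)_l=\sum_ka_kD_N(\theta_l-t_k),\qquad D_N(\theta)=\frac{\sin\pi N\theta}{\sin\pi\theta}.$$

**Theorem 1 (Exact Sample Count).** *Let $G$ be a time-sampling operator, and set*

$$L^\star=\min\Big\{4K,\ \Big\lceil\frac{N+4K}{3}\Big\rceil\Big\}.$$

1. *Necessity: If $L<L^\star$, then for every choice of locations there are distinct $x,x'\in\mathcal M_0$, with real amplitudes, such that $Gx=Gx'$.*
2. *Sufficiency: There are $L^\star$ locations for which $\mu_S(0)>0$. More precisely, $\mu_S(0)>0$ holds:*
   - *(a) for almost every choice of $4K$ locations;*
   - *(b) if $M>K$ and $L=\lceil(N+4K)/3\rceil$, for any $L$ distinct points of the grid $\{i/Q:0\le i<Q\}$, where $Q=N+2K-L\ge L$;*
   - *(c) if $M=K$, for any $N=L^\star$ distinct locations.*
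3. *Separated streams: If $0<\Delta\le1/K-12/N$ and $L<4K$, then the pair in part 1 can be taken in $\mathcal M_\Delta$.*

*See Section S.I for the proof.*

The classical count $2K+1$ is therefore attainable exactly when $M\in\{K,K+1\}$. For $N\ge8K-1$, independent uniform locations give $\mu_S(0)>0$ almost surely if $L\ge4K$, and never if $L<4K$. By part 3, the factor two over the parameter count persists at large bandwidth even for almost maximally separated Diracs.

**Remark 2 (Equispaced Samples Can Be Suboptimal).** Take $\theta_l=l/L$ with $M<L\le M+K$. A stream $u$ supported on the points $(i+1/2)/L$ satisfies $u_{m+L}=-u_m$. Aliased pairs of coefficients cancel, so $Gu=0$ imposes only $2L-N<2K$ linear conditions. Some nonzero stream on $2L-N+1\le 2K$ of these points lies in $\ker G$, and $\mu_S(0)=0$.

For example, let $K=9$ and $M=18$. Then 27 equispaced samples fail, whereas any 25 points of a 30-point grid succeed.

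## III. Randomized Fourier Sampling

In this section $(Gx)_l=x_{m_l}$, where $m_1,\dots,m_L$ are independent and uniform on $\{-M,\dots,M\}$. Testing with a single exponential gives

$$\mu_T(x)\le\mu_0\le\|G\|_\Gamma,\qquad \mu_0:=\frac{\sqrt L}{M+1},\tag{3}$$

where $\|G\|_\Gamma$ is the operator norm from $\|\cdot\|_\Gamma$ to $\|\cdot\|_2$. The best possible secant constant thus has order $\mu_0$. We read the conjecture of [4] as asking for this order with $L=K\operatorname{polylog}N$.

The answer depends on

$$\eta=\max\{1-M\Delta,0\},\qquad W=K+\eta K^2.$$

We begin with the obstruction, which is already visible in the tangent space at one fixed stream.

**Theorem 2 (Obstruction Below $1/M$).** *Let $0\le\Delta<1/M$ and $\Delta_0=(1-\eta/100)/M$. Let $x^\star\in\mathcal M_\Delta$ have unit amplitudes at the locations $k\Delta_0 \bmod 1$, for $-\lfloor(K-1)/2\rfloor\le k\le\lfloor K/2\rfloor$. If $1\le L\le cN$, then with probability at least $1-2e^{-c\eta K^2/L}$,*

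$$\mu_S(\Delta)\le\mu_T(x^\star)\le CL\,e^{-c\eta K^2/L}\mu_0.\tag{4}$$

*See Section S.II for the proof.*

The matching upper bound cannot rely on Vandermonde conditioning. The two streams forming a secant may have arbitrarily close locations, so its amplitudes are not bounded by its norm. We control its growth outside the observation window instead.

**Lemma 1 (Growth of Secants).** *Extend a secant $u$ to all integers by its exponential formula, and put $v_i=u_{i-M}$. Then*

$$\sum_{i\ge0}|v_i|^2e^{-2i/N}\le N^{C(1+\eta K)}\sum_{i=0}^{N-1}|v_i|^2.$$

*See Section S.III for the proof.*

Let $\Psi\in\mathbb C^{N\times5N}$ have rows indexed by $i=m+M$ and the following columns:

- the $N$ coordinate vectors;
- the vectors $e^{j\pi ri/N}\mathbf 1_{\{i\le M\}}$ and $e^{j\pi ri/N}\mathbf 1_{\{i>M\}}$, for $0\le r<2N$.

All entries of $\Psi$ have modulus at most one. Lemma 1 yields a representation of every secant in this fixed dictionary.

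**Lemma 2 (Effective Sparsity).** *Every secant with $\|u\|_2^2=N$ can be written as $u=\Psi f$ with $\|f\|_1^2\le CW\log N$.*

*See Section S.IV for the proof.*

**Theorem 3 (Uniform Secant Bound).** *Let $0\le\Delta\le1/K$ and $L\ge CW\log^4N$. With probability at least $1-2e^{-cL/(W\log N)}$, all secants satisfy*

$$\frac{L}{2N}\|u\|_2^2\le\|Gu\|_2^2\le\frac{3L}{2N}\|u\|_2^2.\tag{5}$$

*On this event, $\mu_S(\Delta)\ge\mu_0/2$.*

*See Section S.V for the proof.*

Together, the two theorems determine the sample complexity.

**Corollary 1 (Separation Threshold).** *For $0\le\Delta\le1/K$, let $L_\Delta$ be the least $L\ge1$ for which $\mu_S(\Delta)\ge\mu_0/2$ with probability at least $1/2$. Then*

$$\frac{c\min\{N,W\}}{\log N}\le L_\Delta\le C\min\{N,W\}\log^4N.$$

*See Section S.VI for the proof.*

For $\Delta\ge1/M$, including the endpoint, $CK\log^4N$ samples suffice. This holds uniformly over locations and amplitudes, and it covers the whole range of [4, Lemma 4].

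The constant in this separation condition cannot be lowered. Fix $\eta\in(0,1]$ and take $M=K^2$ and $\Delta=(1-\eta)/M$. Then $L_\Delta=K^{2+o(1)}$ as $K\to\infty$. Intermediate exponents also occur: taking $\eta=K^{-\gamma}$ with $0<\gamma<1$ gives $L_\Delta=K^{2-\gamma+o(1)}$.

## IV. Consequences for GCPGD

### A. The Local Rate

Let $H_n$ denote $n$ cycles of rank-$K$ Cadzow denoising. One step of GCPGD [4] is

$$v=x_k-2\tau\Gamma^{-1}G^H(Gx_k-y),\qquad x_{k+1}=\alpha H_n(v)+(1-\alpha)v,$$

with $n\ge1$, $\alpha\in(0,1]$ and $0<\tau\le(2\|G\|_\Gamma^2)^{-1}$.

**Corollary 2 (Limit on the Contraction Factor).** *Work in the setting of Theorem 2, on the event (4), with noiseless data $y=Gx^\star$. Fix any admissible $n,\alpha,\tau$. Suppose that, for some $A<\infty$,*

$$\|x_k-x^\star\|_\Gamma\le A\tilde q^{\,k}\|x_0-x^\star\|_\Gamma$$

*for all $k$ and all $x_0$ in a neighborhood of $x^\star$. Then*

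$$\tilde q\ge1-CL^2e^{-c\eta K^2/L}.$$

*See Section S.VII for the proof.*

Take fixed $\eta>0$, $M=K^2$ and $L=K\operatorname{polylog}K$. Any extension of [4, Theorem 2] to this regime must then allow $\exp(K/\operatorname{polylog}K)$ iterations per halving of the error, however small its basin.

### B. The Compressive Experiments

The comparison in [4, Section IV-D] uses $K=9$ and $L=19$ time samples. Theorem 1 gives the following counts.

| $M$ | $N$ | $L^\star$ | An optimal design |
|---|---|---|---|
| 9 | 19 | 19 | any distinct locations |
| 18 | 37 | 25 | any 25 of 30 equispaced points |
| 27 | 55 | 31 | any 31 of 42 equispaced points |

In both compressive configurations, $\mu_S(0)=0$ for every draw of the 19 locations. This is compatible with the good median errors reported for random streams. It rules out a guarantee covering all streams, even without noise.

## V. Conclusion

Extending the guarantees of GCPGD to compressive measurements meets two limits. With time samples, determining every stream takes exactly $\min\{4K,\lceil(N+4K)/3\rceil\}$ measurements. With uniformly random coefficients, a secant constant of optimal order takes $\min\{N,K+(1-M\Delta)_+K^2\}$ measurements, up to logarithmic factors.

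The positive results concern identifiability and stability, and they do not supply an initialization for GCPGD. We also leave open the optimal powers of $\log N$ and the size of $\mu_S$ for the designs of Theorem 1.

---

# Supplementary Material

## S.I. Proof of Theorem 1 (Exact Sample Count)

**Part 1.** After removing repeated locations and adding new ones, we may assume that there are $L=L^\star-1$ distinct locations. Put $d=L-2K$. Then

$$0\le d\le2K-1,\qquad 3d\le N-2K-1.\tag{S1}$$

Complex polynomials of degree at most $d$ form a real vector space of dimension $2d+2$. Hence there is a nonzero such polynomial $p$ for which

$$F(\theta)=\operatorname{Re}\big(e^{j\pi(N-d)\theta}p(e^{j2\pi\theta})\big)$$

vanishes at $\theta_1,\dots,\theta_{2d+1}$. We will place the Diracs at other zeros of $F$.

*Counting zeros.* Suppose that $p$ has $d_0$ roots on the unit circle, counted with multiplicity. A root $e^{j2\pi s}$ contributes a constant times $e^{j\pi\theta}\sin\pi(\theta-s)$. Thus $F$ is a continuous real function times $\cos\psi$, where

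$$\psi(\theta)=\text{const}+\pi(N-d+d_0)\theta+\sum_\zeta\arg(e^{j2\pi\theta}-\zeta).\tag{S2}$$

The sum runs over the roots off the circle, with continuous branches of the argument.

Over one period, each summand increases by $0$ or $2\pi$ and has total variation at most $2\pi$. So $\psi$ increases by at least $\pi(N-d)$, and $F$ has at least $N-d$ distinct zeros modulo one. By (S1), $N-d-(2d+1)\ge2K$. We can therefore choose distinct zeros $t_1,\dots,t_{2K}$ of $F$ outside $\{\theta_1,\dots,\theta_{2d+1}\}$.

*Constructing the stream.* Set

$$R(\theta)=e^{-j\pi d\theta}p(e^{j2\pi\theta})\prod_{l=2d+2}^{L}\sin\pi(\theta-\theta_l).$$

The product has $2K-1-d$ factors. Hence $R$ is a nonzero element of the span of the functions $e^{j\pi i\theta}$ with $i$ odd and $|i|\le2K-1$. This space has the Lagrange basis $\prod_{i\ne k}\sin\pi(\theta-t_i)$, $1\le k\le 2K$. It follows that

$$\frac{R(\theta)}{\prod_k\sin\pi(\theta-t_k)}=\sum_k\frac{c_k}{\sin\pi(\theta-t_k)},$$

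where $c_k$ is a nonzero real multiple of $R(t_k)$, and not all $c_k$ vanish.

Since $F(t_k)=0$, we have $c_k=-ja_ke^{-j\pi Nt_k}$ with $a_k$ real. Multiplying by $e^{j\pi N\theta}$ and taking real parts gives

$$\Big(\sum_{k=1}^{2K}a_kD_N(\theta-t_k)\Big)\prod_{k=1}^{2K}\sin\pi(\theta-t_k)=F(\theta)\prod_{l=2d+2}^L\sin\pi(\theta-\theta_l).$$

The right side vanishes at every $\theta_l$. If $\theta_l$ equals some $t_k$, then $l\ge2d+2$ and this zero is at least double. The product on the left has simple zeros, so the sum vanishes at every $\theta_l$.

The Fourier vector $u$ of $\sum_ka_k\delta_{t_k}$ thus lies in $\ker G$. It is nonzero because $2K\le N$.

*Splitting the stream.* Let $S$ be its support, so $|S|\le2K$. Choose $K$-element sets $S_1,S_2$ with $S_1\triangle S_2\subseteq S\subseteq S_1\cup S_2$. If $|S|\ge K$, take the first and the last $K$ elements of $S$. Otherwise take $S_1=S_2\supset S$.

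Write $u$ as a difference of real streams on $S_1$ and $S_2$. Adding a large common amplitude on $S_1\cap S_2$ makes all amplitudes nonzero. This gives the required pair.

**Part 2.** Associate with $u\in\mathbb C^N$ the polynomial $X(z)=\sum_mu_mz^{m+M}$. Then $Gu=0$ means that $X(e^{j2\pi\theta_l})=0$ for all $l$.

Let $\mathcal Z$ be the set of $u$ for which

$$A(z)X(z)=q(z)+z^Np(z),\qquad \deg p,\ \deg q<2K,\tag{S3}$$

holds for some $A(z)=\prod_{k=1}^{2K}(1-z_kz)$ with $|z_k|=1$. Repeated nodes are allowed.

Summing geometric series shows that $\mathcal Z$ contains every secant. Condition (S3) says that the coefficients of $AX$ in degrees $2K,\dots,N-1$ vanish. Since the nodes range over a compact set, $\mathcal Z$ is a closed cone. By compactness of its unit sphere, it suffices to show that $\mathcal Z\cap\ker G=\{0\}$.

(a) The right side of (S3) is a combination of $4K$ distinct monomials. Their evaluation determinant at $4K$ points is a nonzero trigonometric polynomial in the locations. It is therefore nonzero almost everywhere, and then $Gu=0$ forces $X=0$.

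(b) Put $\nu=L-2K=\lceil(N-2K)/3\rceil$, so that $Q=N-\nu$. Since $N-2K\ge3$,

$$0\le Q-L=N-2K-2\nu\le\nu.$$

Let $u\in\mathcal Z\cap\ker G$. On the $Q$-th roots of unity, $z^N=z^\nu$. So $q+z^\nu p$ has $L$ distinct zeros and degree less than $L$. Hence $q=-z^\nu p$, which gives

$$X=z^\nu(z^Q-1)\frac pA,\qquad \deg p\le2K-1-\nu.$$

Suppose that $X\ne0$, and write $p/A=p_1/A_1$ in lowest terms. Then $\deg A_1\ge\nu+1$. Because $X$ is a polynomial and $A_1(0)\ne0$, the polynomial $A_1$ divides $z^Q-1$.

The roots of $A_1$ are thus at least $\nu+1$ distinct grid points, and $X$ is nonzero at each of them. But at most $\nu$ grid points are unsampled. This is a contradiction.

(c) Here $G$ is an invertible Vandermonde matrix, up to row scaling.

**Part 3.** The hypothesis implies $N>12K$. We use the construction of part 1 with $L=4K-1$ and $d=2K-1$.

Call a real point *bad* if it is a sampling location modulo one or a zero of $p(e^{j2\pi\theta})$. There are at most $L+d_0$ bad points per period. Call a zero of $\cos\psi$ *good* if it is not bad. Good zeros form a discrete periodic set, which is nonempty because $N-d>L+d_0$.

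Set $t_0=0$, and let $t_k$ be the first good zero at or after $t_{k-1}+\Delta/2$. We claim that $t_{2K}\le1$.

Otherwise, the $2K$ intervals $[t_{k-1}+\Delta/2,t_k)\cap[0,1)$ have total length $\ell\ge1-K\Delta\ge12K/N$. They contain no good zero. If one of them contains $b$ bad points, the increment of $\psi$ across it is at most $\pi(b+1)$. Summing these increments and using (S2) gives

$$\pi(N-d)\ell-2\pi(d-d_0)\le\pi(2K+L+d_0).$$

Since $\ell\le1$, this yields $N\ell\le2K+L+3d<12K$, a contradiction.

All cyclic gaps between $t_1,\dots,t_{2K}$ are therefore at least $\Delta/2$. No $t_k$ is bad, so every $R(t_k)$, and hence every $a_k$, is nonzero. The odd-indexed Diracs and the negatives of the even-indexed Diracs form the required pair in $\mathcal M_\Delta$. ∎

## S.II. Proof of Theorem 2 (Obstruction Below $1/M$)

We construct a tangent vector that is concentrated near $m=\pm M$ and vanishes at the few samples falling there.

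Note that $\Delta_0\ge\Delta$ and $K\Delta_0\le1$, so $x^\star\in\mathcal M_\Delta$. If $L<K$, the amplitude directions in (2) contain a nonzero vector of $\ker G$, and $\mu_T(x^\star)=0$. Assume from now on that $K\le L\le10^{-7}N$.

**Step 1: Parameters.** Put

$$\beta=\eta/100,\qquad c_0=10^{-6},\qquad A=2000,\qquad r=\lfloor c_0\beta K^2/L\rfloor.$$

If $r=0$, then (4) follows from (3). Otherwise $1\le r\le c_0\beta K$, and we define

$$\kappa=\Big\lfloor\frac{K-1}4\Big\rfloor,\qquad d=\Big\lfloor\frac\kappa{2r}\Big\rfloor,\qquad h=d^{-2},\qquad I=\frac{h}{40\beta\Delta_0}.$$

We have $K/5\le\kappa\le K/4$, and so $64r^2/K^2\le h\le400r^2/K^2$. Together with $r\ge c_0\beta K^2/(2L)$, this gives

$$Ah\le\beta^2,\qquad \frac{350hL}{\beta}\le\frac r6,\qquad \frac Ir\ge\frac{4c_0M}{5L}\ge2.\tag{S4}$$

**Step 2: Tangent vectors.** Put $\phi_m=2\pi\Delta_0m$, so that $|\phi_m|\le2\pi(1-\beta)$. Define

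$$\xi(\phi)=\sin^2(\phi/2)-\sin^2(\pi\beta),\qquad \chi(\phi)=\frac{\int_0^\phi\sin^{2\kappa}(s/2)\,ds}{\int_0^{2\pi}\sin^{2\kappa}(s/2)\,ds}.$$

By (2), $T_{x^\star}$ contains $f(\phi_m)+j\phi_mg(\phi_m)$ whenever $f,g$ are trigonometric polynomials of degree at most $2\kappa$ and $g$ is real and even. The function $\chi$ equals $\phi/(2\pi)$ plus a trigonometric polynomial of degree $\kappa$. Hence

$$u_m=j\chi(\phi_m)\,p(\xi(\phi_m))\tag{S5}$$

is a tangent vector for every real polynomial $p$ of degree at most $\kappa$.

We will use three bounds:

$$|\chi|\le1\ \text{on }[-2\pi,2\pi],\qquad \chi\ge\tfrac12\ \text{on }[\pi,2\pi],\qquad |\chi|\le(2/3)^\kappa\ \text{on }[-\tfrac\pi2,\tfrac\pi2].$$

For the last one, the numerator is at most $(\pi/2)2^{-\kappa}$ in modulus and the denominator is at least $(2\pi/3)(3/4)^\kappa$.

**Step 3: Few samples fall near the ends.** Call $m$ *central* if $|\phi_m|\le\pi/2$, and *outer* otherwise. With $t=(M-|m|)\Delta_0$, we have $\xi(\phi_m)=\omega(t)$, where

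$$\omega(t)=\sin^2\pi(\beta+t)-\sin^2\pi\beta,\qquad 12\beta\le\omega'(t)\le40\beta\quad(0\le t\le\beta).\tag{S6}$$

For an outer index, $\beta+t<3/4$, and therefore $\omega(t)\ge12\beta\min\{t,\beta\}$.

Let $E$ be the set of outer indices with $\xi(\phi_m)<Ah$. By (S4), these indices have $t<Ah/(12\beta)$. Thus

$$|E|\le2(1+10AI/3)\le7AI.$$

The number $Z$ of samples in $E$ is binomial. Since $N\Delta_0\ge1$, its mean is at most $350hL/\beta\le r/6$. Hence

$$\Pr(Z\ge r)\le(e/6)^r\le2^{-r}.$$

Assume from now on that $Z<r$.

**Step 4: The measurements are small.** Let $J$ be the polynomial of degree $d-1$ defined by

$$J(\sin^2s)=\Big(\frac{\sin ds}{d\sin s}\Big)^2.$$

On $[0,1]$ it satisfies $0\le J(\xi)\le\min\{1,h/\xi\}$. On $[0,h]$ it satisfies $J\ge4/\pi^2>1/3$.

Choose a monic polynomial $w$ of degree $r$, with all roots in $[0,A]$, that vanishes at $\xi(\phi_m)/h$ for every sampled $m\in E$. In (S5), take

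$$p(\xi)=J(\xi)^{2r}w(\xi/h),\qquad \deg p\le2rd\le\kappa.$$

On $[Ah,1]$ we have $|p(\xi)|\le(h/\xi)^{2r}(\xi/h)^r\le A^{-r}$. Thus $|u_m|\le A^{-r}$ at every sampled outer index.

On $[0,1]$ we have $|p|\le A^r$. By the extremal property of the Chebyshev polynomial of degree $\kappa$, on $[-\pi^2\beta^2,1]$ we get

$$|p|\le A^r\cosh\big(\kappa\operatorname{arcosh}(1+2\pi^2\beta^2)\big)\le A^re^{2\pi\beta\kappa}.$$

Since $\beta\le1/100$ and $\kappa\ge r/(5c_0\beta)$, every central index satisfies

$$|u_m|\le(3/4)^\kappa A^r\le A^{-r}.$$

Consequently, $\|Gu\|_2\le\sqrt L\,A^{-r}$.

**Step 5: The norm is much larger.** Put $\ell=\lfloor I/(r+1)\rfloor$. By (S4), $\ell\ge1$ and

$$\ell\ge\frac I{4r}\ge\frac{c_0M}{5L}.$$

For each $0\le b<\ell$, consider the indices $m=M-b-k\ell$ with $0\le k\le r$. These progressions are disjoint. At their indices, $t\le h/(40\beta)\le\beta$, so $0\le\xi\le h$ and $\chi\ge1/2$. Also $\Gamma_m\ge b+1$.

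By (S6), the values $y_0<\dots<y_r$ of $\xi/h$ along one progression have gaps at least $3/(40r)$. Since $w$ is monic,

$$1=\sum_{k=0}^r\frac{w(y_k)}{\prod_{i\ne k}(y_k-y_i)}\le\frac{(80r/3)^r}{r!}\max_k|w(y_k)|\le73^r\max_k|w(y_k)|.$$

Each progression therefore contains an index with $|u_m|\ge\frac12(9\cdot73)^{-r}$. Summing over $b$ gives $\|u\|_\Gamma\ge657^{-r}\ell/3$. Hence

$$\mu_T(x^\star)\le\frac{3\sqrt L}{\ell}\Big(\frac{657}{2000}\Big)^r\le CLe^{-r}\mu_0.$$

The theorem follows from $r\ge10^{-8}\eta K^2/L-1$. ∎

## S.III. Proof of Lemma 1 (Growth of Secants)

Write $v_i=\sum_{k=1}^sb_kz_k^i$ with distinct unit-modulus nodes and $s\le2K$. Put $D=2+\eta K$. We measure arcs so that the whole circle has length one.

*Matching the nodes to a grid.* Suppose that a closed arc of length $\ell$ contains $k\ge1$ nodes of one stream. Then $(k-1)(1-\eta)\le(k-1)M\Delta\le M\ell$, so $k\le M\ell+1+\eta K$. The arc thus contains at most $N\ell+2D-2$ of the nodes $z_k$.

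Take any subset of the nodes, and consider the union of the closed arcs of radius $D/N$ around them. If this union is the whole circle, it contains all $N\ge s$ of the $N$-th roots of unity.

Otherwise, each component has length $\ell+2D/N$, with its chosen nodes in a subarc of length $\ell$. It contains at least $N\ell+2D-1$ roots of unity, which exceeds its number of chosen nodes.

By Hall's marriage theorem, there are distinct $N$-th roots of unity $w_k$, with $w_k$ within distance $D/N$ of $z_k$.

*An annihilating polynomial.* The function

$$\Phi(z)=(1-z^N)\prod_{k=1}^s\frac{1-z_kz}{1-w_kz}$$

is a polynomial of degree $N$. Join each $w_k$ to $z_k$ by a shortest arc. Every point of the circle lies on at most $2D+1$ of these arcs.

For $|z|=e^{-1/N}$, integration along the arcs gives

$$\sum_k\Big|\log\frac{|1-z_kz|}{|1-w_kz|}\Big|\le(2D+1)\int_0^{2\pi}\frac{d\phi}{|1-e^{j\phi}z|}\le CD\log N.$$

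Also $1-1/e\le|1-z^N|\le1+1/e$. Hence $N^{-CD}\le|\Phi|\le N^{CD}$ on this circle.

*Conclusion.* Let $V(z)=\sum_{i\ge0}v_iz^i=\sum_kb_k/(1-z_kz)$, and let $V_N$ be its truncation to degrees below $N$. The product $\Phi V$ is a polynomial of degree below $N$. It therefore equals the same truncation of $\Phi V_N$.

Truncation is an orthogonal projection in $L^2$ of the circle $|z|=e^{-1/N}$. In that norm,

$$\|V\|\le N^{CD}\|\Phi V\|\le N^{CD}\|\Phi V_N\|\le N^{2CD}\|V_N\|.$$

Parseval's identity completes the proof. ∎

## S.IV. Proof of Lemma 2 (Effective Sparsity)

Keep the notation of Section S.III, and let $\Lambda=N^{C(1+\eta K)}$ be the factor in Lemma 1. Put $a=2+\log(N^3\Lambda)$ and $\lambda=e^{-a/N}$. Define

$$B(z)=\prod_{k=1}^s\frac{\lambda-\bar z_kz}{1-\lambda\bar z_kz},\qquad g(z)=1-\lambda^sB(z)=\sum_{l\ge0}g_lz^l.$$

The Blaschke product $B$ has modulus one on the unit circle, and $B(0)=\lambda^s$. Therefore

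$$\sum_l|g_l|^2=1-\lambda^{2s}\le\min\{1,4Ka/N\}.$$

Since $g(\lambda z_k)=1$, the coefficients $h_l=g_l\lambda^l$ satisfy $v_i=\sum_{l\ge0}h_lv_{i+l}$. For $0\le i\le M$, split this sum as $v_i'+e_i$, where $v_i'$ contains the terms with $i+l<N$.

*The tail.* If $i'\ge N$, then $i'-i\ge i'/2$, so

$$\lambda^{2(i'-i)}\le e^{-ai'/N}\le e^{2-a}e^{-2i'/N}.$$

Cauchy–Schwarz and Lemma 1 give $|e_i|^2\le e^{2-a}\Lambda N=N^{-2}$. The coordinate columns of $\Psi$ thus represent the tail with $\ell_1$ norm at most one.

*The main term.* Pad $(v_0,\dots,v_{N-1})$ with $N$ zeros, and expand the result as $\sum_{r=0}^{2N-1}\hat v_re^{j\pi ri/N}$. Then $\|\hat v\|_2^2=1/2$.

Put $\hat h_r=\sum_{l=0}^{N-1}h_le^{j\pi rl/N}$, so that $\|\hat h\|_2^2\le8Ka$. For $i\le M$ and $l<N$ we have $i+l<2N$. There is no wrap-around, and

$$v_i'=\sum_r\hat v_r\hat h_re^{j\pi ri/N},\qquad \sum_r|\hat v_r\hat h_r|\le2\sqrt{Ka}.$$

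This represents the left half of $u$ with $\ell_1$ norm at most $1+2\sqrt{Ka}$.

The reversed vector is again a secant, and reversal maps the exponentials to unimodular multiples of one another. The same bound therefore holds for the right half. Finally, $Ka\le CW\log N$. ∎

## S.V. Proof of Theorem 3 (Uniform Secant Bound)

We use [16, Theorem 1.1], with coordinate bound one:

> There are absolute constants $\kappa_0,c_1,c_2>0$ with the following property. Let $X_1,\dots,X_L$ be independent copies of a random vector $X\in\mathbb C^d$ whose coordinates have modulus at most one. Let $\mathcal F\subseteq\{f:\|f\|_1\le\sqrt S\}$ and $\delta\in(0,\kappa_0)$. If $L\ge c_1\delta^{-2}S\log(ed)\log^2(S/\delta)$, then with probability at least $1-2e^{-\delta^2L/S}$,
> $$\sup_{f\in\mathcal F}\Big|\frac1L\sum_l|\langle f,X_l\rangle|^2-\mathbb E|\langle f,X\rangle|^2\Big|\le c_2\delta\Big(1+\sup_{f\in\mathcal F}\mathbb E|\langle f,X\rangle|^2\Big).$$

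Take $X$ to be the conjugate of a uniformly random row of $\Psi$, so that $d=5N$. Let $S=CW\log N$ be the bound of Lemma 2, and set

$$\mathcal F=\{f:\|f\|_1\le\sqrt S,\ \|\Psi f\|_2^2=N\}.$$

The expectation equals one on $\mathcal F$. Fix an absolute $\delta<\kappa_0$ with $2c_2\delta\le1/2$.

Since $S\le CN^3$, the sample condition follows from $L\ge CW\log^4N$. Lemma 2 and homogeneity now give (5). Finally,

$$\|Gu\|_2^2\ge\frac{L}{2N(M+1)}\|u\|_\Gamma^2\ge\frac{\mu_0^2}{4}\|u\|_\Gamma^2.\qquad∎$$

## S.VI. Proof of Corollary 1 (Separation Threshold)

Theorem 3 gives $L_\Delta\le CW\log^4N$. By Chernoff's inequality, every index is drawn at least $L/(2N)$ times with probability at least $1-Ne^{-L/(8N)}$. On that event the left inequality of (5) holds on all of $\mathbb C^N$. Hence also $L_\Delta\le CN\log N$.

For the lower bound, $L_\Delta\ge K$, because otherwise the amplitude directions meet $\ker G$ nontrivially. If $L\le cN$ and $\eta K^2/L$ exceeds a sufficiently large multiple of $\log N$, then Theorem 2 gives $\mu_S(\Delta)<\mu_0/2$ with probability greater than $1/2$. Therefore

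$$L_\Delta\ge\max\Big\{K,\ c\min\Big\{N,\frac{\eta K^2}{\log N}\Big\}\Big\},$$

which implies the claim. ∎

## S.VII. Proof of Corollary 2 (Limit on the Contraction Factor)

The Toeplitz lift of $x^\star$ has rank exactly $K$. Near it, rank truncation is smooth, and its derivative at that point is the orthogonal projector onto the tangent space of the rank-$K$ manifold [17].

The lift is an isometry for $\|\cdot\|_\Gamma$. Hence $DH_n(x^\star)$ is the $n$-th power of the compression of that projector to the Toeplitz subspace. It is $\Gamma$-self-adjoint, positive semidefinite, and equal to the identity on $T_{x^\star}$.

The derivative of one GCPGD step at its fixed point $x^\star$ is $SB$, where

$$S=\alpha DH_n(x^\star)+(1-\alpha)\mathrm{Id},\qquad B=\mathrm{Id}-2\tau\Gamma^{-1}G^HG.$$

It has the same eigenvalues as the $\Gamma$-self-adjoint operator $S^{1/2}BS^{1/2}$. At a nonzero $u\in T_{x^\star}$, the Rayleigh quotient of the latter is $1-2\tau\|Gu\|_2^2/\|u\|_\Gamma^2$.

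By (3), $2\tau\le\mu_0^{-2}$. So $SB$ has a real eigenvalue that is at least $1-\mu_T(x^\star)^2/\mu_0^2$.

Letting $x_0\to x^\star$ in the assumed estimate bounds the operator norm of $(SB)^k$ by $A\tilde q^{\,k}$ for every $k$. Thus $\tilde q$ is at least the spectral radius of $SB$, and (4) gives the result. ∎
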